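# Variance-Dependent Regret for Stochastic Shortest Path with Linear MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two parameter-free algorithms for the stochastic shortest path (SSP) problem with a linear MDP, whose regret scales with the randomness that the learner actually meets. Let $d$ be the feature dimension, $B_\star$ the largest optimal value, and $\mathrm{Var}_K$ the total one-step variance of the optimal value function along the learner's $K$ episodes. The first algorithm runs in polynomial time and has regret $\tilde O(d\sqrt{\mathrm{Var}_K}+d^4B_\star)$. Without modification, it also has expected regret $\tilde O(d^2\sigma_\star^2/\mathrm{gap}_{\min}+d^4B_\star)$, where $\sigma_\star\le B_\star$ is a standard deviation of the cost-to-go. The second algorithm is inefficient and has regret $\tilde O(d\sqrt{\mathrm{Var}_K}+d^2B_\star)$. Up to logarithms, this is minimax optimal for every $K\ge d^2$, and it is independent of $K$ when transitions are deterministic. Both algorithms improve each term of the horizon-free bound $\tilde O(d^{3.5}B_\star\sqrt K+d^7B_\star^2)$ of Chen, Jain and Luo (2022).

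## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner travels from an initial state to a goal in each of $K$ episodes and pays for every step. Its own decisions determine how long an episode lasts. One therefore looks for *horizon-free* regret bounds, which depend at most logarithmically on the optimal hitting time $T_\star$ and on the smallest cost $c_{\min}$.

Vial et al. (2022) began the study of SSP with a linear MDP. Chen et al. (2022) improved their results with an efficient algorithm, a logarithmic bound and an inefficient horizon-free algorithm. None of these bounds benefits from low noise. The horizon-free one is of order $\sqrt K$ even for deterministic transitions, and its additive term dominates until $K\approx d^7B_\star^2$.

| | Regret, up to logarithms | Efficient |
|---|---|---|
| Chen et al. (2022) | $\sqrt{d^3B_\star^2T_\star K}+d^3B_\star T_\star$ | yes |
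| Chen et al. (2022) | $d^3B_\star^4/(c_{\min}^2\mathrm{gap}_{\min})$ | yes |
| Chen et al. (2022) | $d^{3.5}B_\star\sqrt K+d^7B_\star^2$ | no |
| Theorem 1 | $d\sqrt{\mathrm{Var}_K}+d^4B_\star$ | yes |
| Theorem 2 | $d^2\sigma_\star^2/\mathrm{gap}_{\min}+d^4B_\star$ | yes |
| Theorem 4 | $d\sqrt{\mathrm{Var}_K}+d^2B_\star$ | no |

We make three contributions.

- Section 3 gives a polynomial-time, horizon-free algorithm with leading term $d\sqrt{\mathrm{Var}_K}$. It needs none of $K$, $B_\star$, $T_\star$ and $c_{\min}$, and no information about variances. The worst-case rate $dB_\star\sqrt K$ and the small-cost rate $d\sqrt{B_\star V^\star(s_{\rm init})K}$ are consequences.
- Section 3.3 shows that the same algorithm adapts to gaps and variances together. A lower bound shows that both $d\sigma_\star\sqrt K$ and $d^2\sigma_\star^2/\mathrm{gap}_{\min}$ are tight.
- Section 4 lowers the additive term to $d^2B_\star$ with an inefficient algorithm. This determines the minimax regret, up to logarithms, on the whole range $K\ge d^2$.

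**Techniques.** The first algorithm never estimates the variance of an individual transition. It weights each sample by a learning rate divided by the sample's elliptical norm. Inverse-norm weights appear in He et al. (2022) and Zhao et al. (2023), and the rate has the form of AdaGrad (Duchi et al., 2011). We keep a separate rate for each level of uncertainty accumulated within an episode, which yields the gap-dependent bound. Following He et al. (2023), value estimates are monotone, change rarely, and are split into a reference part and a small remainder.

The first algorithm must also solve a fixed-point equation for a regression operator that is not monotone. We do so by fitting a nonnegative linear model on the observed states, an object close to the emulators of Golowich et al. (2024). Our analysis needs such a model whose error scales with variances, and we construct one by calibrating an importance sampler.

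The second algorithm uses global optimism (Zanette et al., 2020), confidence sets defined by tests (Zhang et al., 2021), and the truncation and overestimate rule of Chen et al. (2022). Its new ingredient is a division of time into blocks on which *every* surviving value function has variance $O(B_\star^2)$. Each block then acts as one sample of a linear bandit, much as an episode does in Bellman-rank arguments (Jiang et al., 2017).

**Related work.** For SSP with a linear *mixture* MDP, a different model, Di et al. (2023) attain the rate $dB_\star\sqrt K$ of the lower bound of Min et al. (2022). For finite-horizon problems, bounds in terms of total variance are known for tabular MDPs (Zhou et al., 2023) and linear mixture MDPs (Zhao et al., 2023).

For linear MDPs with horizon $H$, Zhao et al. (2026) prove $\tilde O(d\sqrt{H\,\mathrm{Var}_K}+d^5H^4)$. Zhang et al. (2024) prove the horizon-free bound $\tilde O(d^{5.5}\sqrt K+d^{6.5})$ for time-homogeneous transitions. Our results do not give horizon-free bounds in that model, because writing it as an SSP multiplies the dimension by $H$.

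Gaps and variances were combined for tabular MDPs by Chen et al. (2025). Zhang et al. (2026) obtain the leading term $d^2H^3/\mathrm{gap}_{\min}$ for finite-horizon linear MDPs. Like them, we analyze the part of an episode that follows its first mistake.

## 2 Preliminary

An instance consists of a state space $\mathcal S$, a finite action set $\mathcal A$, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, costs $c(s,a)\in[c_{\min},1]$ with $c_{\min}>0$, and distributions $P_{s,a}$ on $\mathcal S_+=\mathcal S\cup\{g\}$. At step $t$ the learner plays $a_t$ in state $s_t$, pays $c_t=c(s_t,a_t)$, and observes $s_t'\sim P_t:=P_{s_t,a_t}$. If $s_t'=g$, the episode ends and $s_{t+1}=s_{\rm init}$. Otherwise $s_{t+1}=s_t'$. The $K$ episodes take $T$ steps in total.

**Learning objective.** As usual, we assume an optimal policy $\pi^\star$ that reaches $g$ almost surely from every state. Its values satisfy $Q^\star(s,a)=c(s,a)+P_{s,a}V^\star$ and $V^\star(s)=\min_aQ^\star(s,a)$. All value functions vanish at $g$. The regret is
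$$R_K=\sum_{t=1}^Tc_t-KV^\star(s_{\rm init}).$$

**Linear SSP.** The model is that of Chen et al. (2022).

**Assumption 1.** There are known features $\phi(s,a)\in\mathbb R^d$ with $d\ge2$, an unknown $\theta^\star\in\mathbb R^d$ and an unknown $\mathbb R^d$-valued measure $\mu$ such that $c(s,a)=\phi(s,a)^\top\theta^\star$ and $P_{s,a}=\phi(s,a)^\top\mu$. They satisfy $\|\phi(s,a)\|_2\le1$, $\|\theta^\star\|_2\le\sqrt d$ and $\|\int h\,d\mu\|_2\le\sqrt d\|h\|_\infty$.

Write $\phi_t=\phi(s_t,a_t)$, $\mu V=\int V\,d\mu$ and $\mathcal TV=\theta^\star+\mu V$. Then $\phi(s,a)^\top\mathcal TV=c(s,a)+P_{s,a}V$.

**Key parameters and notations.** Let $B_\star=\sup_sV^\star(s)$, assumed finite and at least $1$. Let $\mathrm{gap}(s,a)=Q^\star(s,a)-V^\star(s)$ and $\mathrm{gap}_t=\mathrm{gap}(s_t,a_t)$, and let $\mathrm{gap}_{\min}$ be the infimum of the positive gaps. With $\mathbb V(P,f)$ the variance of $f$ under $P$, define
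$$\mathrm{Var}_K=\sum_{t=1}^T\mathbb V(P_t,V^\star),\qquad \sigma^2(s)=\sup_{\pi,N}\ \mathbb E^\pi\Big[\sum_{t=1}^N\big(\mathbb V(P_t,V^\star)-2B_\star\mathrm{gap}_t\big)\,\Big|\,s_1=s\Big].$$
The supremum is over all policies and all $N\ge0$, and the sum stops at the goal. For an optimal policy, the expectation tends to the variance of its total cost. Other policies count only if their extra variance outweighs their gaps. Put $\sigma_{\rm init}=\sigma(s_{\rm init})$ and $\sigma_\star=\sup_s\sigma(s)$. Both are zero for deterministic transitions.

**Lemma 1.** For all $s,a$, we have $0\le\sigma^2(s)\le V^\star(s)(2B_\star-V^\star(s))\le B_\star^2$ and
$$\sigma^2(s)\ge\mathbb V(P_{s,a},V^\star)-2B_\star\mathrm{gap}(s,a)+P_{s,a}\sigma^2.$$

Our algorithms hold a value function $V_t$ at step $t$. Its temporal difference and Bellman error are
$$\xi_t=c_t+V_t(s_t')-V_t(s_t),\qquad e_t=c_t+P_tV_t-V_t(s_t).$$
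Given a confidence level $\delta\in(0,1)$, $\tilde O$ hides polynomials in $\ln\frac{dKB_\star}{c_{\min}\delta}$. We have not optimized their degrees.

**Phases.** Both algorithms run in phases $p=1,2,\dots$ and keep a guess $B$ of $B_\star$, initially $1$. Phase $p$ starts from the current state with no data. It ends after $n=2^p$ steps, or earlier if the algorithm *rejects* $B$, in which case $B$ is doubled. Hence $B\le n$.

Within a phase, time restarts at $1$, and an episode cut by the phase boundary is treated as an episode. We set $\iota=C_0\ln(dn/\delta)$ for a large absolute constant $C_0$. Each phase has a *good event*, defined in Appendix A, of conditional probability at least $1-\delta/n^2$.

## 3 An Efficient Variance-Adaptive Algorithm

Section 3.1 describes the regression and Section 3.2 the planner. Section 3.3 turns to logarithmic regret and lower bounds. All proofs are in Appendix B.

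### 3.1 Regression with Adaptive Weights

Set $\beta=d^3\iota^4B$, $\gamma=\beta/\iota^2$ and $\Lambda_1=I$. The uncertainty of step $t$ is $u_t=\|\phi_t\|_{\Lambda_t^{-1}}$. Let $U_t$ be the sum of $u_i$ over the steps $i\le t$ of the current episode, and call $\ell_t=\lfloor\log_2U_t\rfloor$ the *level* of step $t$. Define
$$\eta_t=\Big(1+\frac1{\gamma^2}\sum_{i<t:\ \ell_i\ge\ell_t}\xi_i^2\Big)^{-1/2},\qquad\omega_t=\frac{\eta_t}{u_t},\qquad\Lambda_{t+1}=\Lambda_t+\omega_t\phi_t\phi_t^\top.\tag{1}$$
At time $t$ we estimate $\mathcal TV$ by
$$\widehat{\mathcal T}V=\Lambda_t^{-1}\sum_{i<t}\omega_i\phi_i\big(c_i+V(s_i')\big).$$

The confidence radius $\beta$ stays fixed, and all adaptation happens through $\eta_t$. Bonuses use a lazy approximation $\Gamma$ of $\Lambda_t$ built from few rank-one terms. This keeps the number of parameters of a value function at $\tilde O(d^2)$.

> **Algorithm 1** (one phase). Initialize $\Gamma=I$ and $Q\equiv0$. For $t=1,\dots,n$:
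> 1. While some $v$ has $v^\top\Lambda_tv>2v^\top\Gamma v$, let $D=\Lambda_t-\Gamma$ and add $Dvv^\top D/(v^\top Dv)$ to $\Gamma$.
> 2. If $\Gamma$ has changed, replace $Q$ by the output of Algorithm 2. Let $V_t=\min_aQ(\cdot,a)$.
> 3. If $V_t(s_t)=B$, reject $B$.
> 4. Play $a_t\in\arg\min_aQ(s_t,a)$, observe $c_t$ and $s_t'$, and apply (1).

**Lemma 2.** The following hold deterministically.

1. $\Lambda_t\preceq t^2I$, $\omega_t\|\phi_t\|_2\le t$ and $\sum_t\eta_tu_t\le d\iota$.
2. After line 1, $\Gamma\preceq\Lambda_t\preceq2\Gamma$. At most $2d\log_2n$ rank-one terms are added in the phase.
3. The levels lie in a fixed interval of at most $\iota$ integers, $\sum_t\eta_t^2\xi_t^2\le\beta^2/\iota^2$, and $\sum_{t:s_t'\ne g}(\eta_t-\eta_{t+1})_+\le\iota$.

### 3.2 Computing an Optimistic Fixed Point

Consider a call to the planner at time $t$. Write $\Lambda=\Lambda_t$ and $L=\min_aQ(\cdot,a)$. For $w\in\mathbb R^d$ define
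$$Q^w=\min\big\{B,\ \max\{Q,\ \phi^\top w-\beta\|\phi\|_{\Gamma^{-1}}\}\big\},\qquad V^w=\min_aQ^w(\cdot,a),\qquad f^w=V^w-L\in[0,B].$$
The call is *accurate* if it returns some $Q^w$ with $\|w-\mathcal TV^w\|_\Lambda\le\beta$.

**Lemma 3.** As long as all calls are accurate, $Q(s,a)\le c(s,a)+P_{s,a}V_t$ for all $s,a$, and $V_t\le V^\star$. At every step played, $0\le e_t\le3\beta u_t$.

Iterating $w\mapsto\widehat{\mathcal T}V^w$ need not converge. We instead iterate a model $\tilde\mu f=\sum_{i<t}\tilde\mu_if(s_i')$, with each $\tilde\mu_i$ in
$$\mathcal K=\{x:\ \|x\|_\Lambda\le2,\ \ \phi(s_j',a)^\top x\ge0\text{ for all }a\text{ and all }j<t\text{ with }s_j'\ne g\}.$$
Value iteration is monotone in such a model. Whenever its result disagrees with the regression, we correct the model.

> **Algorithm 2** (planner). Start with $\tilde\mu=0$ and repeat at most $t^2$ times:
> 1. From $w=\widehat{\mathcal T}L$, iterate $w\leftarrow\widehat{\mathcal T}L+\tilde\mu f^w$ until $\|w-\widehat{\mathcal T}L-\tilde\mu f^w\|_\Lambda\le\beta/20$.
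> 2. Let $r=w-\widehat{\mathcal T}V^w$. If $\|r\|_\Lambda\le0.9\beta$, return $Q^w$.
> 3. Replace each $\tilde\mu_i$ by the $\Lambda$-projection of $\tilde\mu_i-f^w(s_i')\,r/(2tB^2)$ onto $\mathcal K$.
>
> If no round returns, keep $Q$.

Line 1 always stops within $t$ iterations, and all its iterates satisfy $\|w\|_2\le4nB$ (Appendix B.4). A projection onto $\mathcal K$ is a convex quadratic program followed by a rescaling. Counting such programs and eigenvalue problems as polynomial-time operations, step $t$ of Algorithm 1 takes time $\mathrm{poly}(d,|\mathcal A|,t)$.

The next lemma is the core of the analysis. It applies even when $w$ is far from a fixed point, which is what makes the corrections valid.

**Lemma 4.** On the good event, consider a call whose predecessors were all accurate. There is a model $\mu^\circ$ with all $\mu_i^\circ\in\mathcal K$ such that, for every $w$ with $\|w\|_2\le4nB$ and $\rho=\|w-\mathcal TV^w\|_\Lambda$,
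$$\max\big\{\|\widehat{\mathcal T}L-\mathcal TL\|_\Lambda,\ \|\widehat{\mathcal T}V^w-\mathcal TV^w\|_\Lambda,\ \|\mu^\circ f^w-\mu f^w\|_\Lambda\big\}\le\frac{\beta+\rho}{20}.$$

**Lemma 5.** On the good event, every call is accurate.

Combining these lemmas gives our first main result.

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 ensures both
$$R_K=\tilde O\big(d\sqrt{\mathrm{Var}_K}+d^4B_\star\big)\qquad\text{and}\qquad R_K=\tilde O\big(d\sigma_{\rm init}\sqrt K+d^4B_\star\big).$$

By Lemma 1, $\sigma_{\rm init}^2\le\min\{B_\star^2,\,2B_\star V^\star(s_{\rm init})\}$, so the worst-case and small-cost rates follow.

### 3.3 Logarithmic Regret

The levels let us apply the variance-dependent analysis to the uncertain episodes alone. This bounds the total loss from mistakes of any given size, even when there is no minimum gap.

**Theorem 2.** For any fixed $\Delta>0$, with probability at least $1-\delta$, Algorithm 1 ensures
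$$\sum_{t=1}^T\mathrm{gap}_t\,\mathbb I\{\mathrm{gap}_t\ge\Delta\}=\tilde O\Big(\frac{d^2\sigma_\star^2}{\Delta}+d^4B_\star\Big).$$
If $\mathrm{gap}_{\min}>0$, then also $\mathbb E[R_K]=\tilde O\big(d^2\sigma_\star^2/\mathrm{gap}_{\min}+d^4B_\star\big)$.

In particular, a logarithmic bound needs no polynomial dependence on $1/c_{\min}$, a point that Chen et al. (2022) asked about.

**Lower bounds.** One family of instances covers both leading terms.

**Theorem 3.** Let $d\ge18$, $K\ge1$, $\sigma>0$ and $0<\Delta\le\sigma/8$. For every algorithm there is a linear SSP with $\sigma_\star\le\sigma$, $1\le B_\star\le1+\sigma$ and $\mathrm{gap}_{\min}\ge\Delta$ on which
$$\mathbb E[R_K]=\Omega\big(\min\{\Delta K,\ d^2\sigma^2/\Delta\}\big).$$
For $K\ge d^2$, the choice $\Delta=d\sigma/(8\sqrt K)$ gives $\mathbb E[R_K]=\Omega(d\sigma\sqrt K)$.

## 4 An Inefficient Algorithm with a Smaller Additive Term

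In the worst case, Theorem 1 matches the lower bound only once $K\ge d^6$. The loss comes from the bonuses, which enlarge the function class and must cover each step separately. We now remove them. In this section, let
$$\mathcal W=\{w:\ \|w\|_2\le3\sqrt dB,\ \ 0\le\phi(s,a)^\top w\le3B\text{ for all }s,a\},$$
and redefine $V^w(s)=\min\{2B,\min_a\phi(s,a)^\top w\}$. The quantity
$$\xi_i(w)=c_i+V^w(s_i')-\phi_i^\top w\in[-3B,3B]$$
has conditional mean $\phi_i^\top\nu(w)$, where $\nu(w)=\mathcal TV^w-w$. The residual $\nu(w)$ lies in the Euclidean ball $\mathcal B$ of radius $6\sqrt dB$.

Time is divided into epochs, and epochs into blocks. A block may span many episodes. For a block $k$, let $|\nu|_k=\sum_{i\in k}|\phi_i^\top\nu|$, summed over the steps played so far.

**Confidence Set.** Let $\mathcal G$ be a minimal $(B/n)$-net of $\mathcal B$. For $\nu\in\mathcal G$ and a step $i$ of block $k$, put
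$$r_i^\nu=\min\Big\{1,\ \frac1{5B}\sum_{j\in k,\,j\le i}|\phi_j^\top\nu|\Big\},\qquad Z(\nu)=\sum_k\max_{i\in k}(r_i^\nu)^2.$$
A vector $w$ *passes* if, on all data of the phase,
$$\sum_i\operatorname{sgn}(\phi_i^\top\nu)\,r_i^\nu\,\xi_i(w)\le B\big(Z(\nu)+d\iota^2\big)\qquad\text{for all }\nu\in\mathcal G.\tag{2}$$
We would like to weight block $k$ by $|\nu|_k$, but that number is known only when the block ends. The ramp $r_i^\nu$ is a predictable substitute.

> **Algorithm 3** (one phase). Initialize $\Omega=\mathcal W$ and $\mathcal C=\mathcal B$. Repeat:
> 1. Open a block at the current state $s$. If no $w\in\Omega$ has $V^w(s)<B$, reject $B$. Otherwise choose $w\in\Omega$ minimizing $V^w(s)$.
> 2. With $V_t=V^w$, play $a_t\in\arg\min_a\phi(s_t,a)^\top w$ until, after some step $t$, one of the following holds:
>    - (a) the sum of $\xi_i^2$ over the block is at least $B^2$;
>    - (b) $V^w(s_t')=2B$;
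>    - (c) $s_t'=g$ and the block did not start at $s_{\rm init}$;
>    - (d) the sum of $\max_{\nu\in\mathcal C}|\nu|_k^2$ over the blocks $k$ of this epoch is at least $B^2$.
> 3. If (d) holds, close the epoch. Delete from $\Omega$ all vectors that fail (2), and set $\mathcal C=\{\nu\in\mathcal B:\sum_k|\nu|_k^2\le d\iota^3B^2\}$, summing over all blocks so far.

**Update Conditions.** Condition (a) limits the variance in a block. Condition (b) keeps the truncation inactive along the trajectory. Condition (c) restores optimism at $s_{\rm init}$. Condition (d) limits the Bellman error in an epoch, and it is the only one that changes $\Omega$.

**Lemma 6.** There are at most $d^2\iota^4$ epochs. On the good event, at all times, $\Omega$ contains a vector $w^\infty$ with $V^{w^\infty}\le V^\star$, and $\nu(w)\in\mathcal C$ for every $w\in\Omega$.

**Regret Guarantee.** Appendix C proves Lemma 6 and the following theorem.

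**Theorem 4.** With probability at least $1-\delta$, Algorithm 3 ensures both
$$R_K=\tilde O\big(d\sqrt{\mathrm{Var}_K}+d^2B_\star\big)\qquad\text{and}\qquad R_K=\tilde O\big(d\sigma_{\rm init}\sqrt K+d^2B_\star\big).$$

For every $K\ge d^2$ the regret is therefore $\tilde O(dB_\star\sqrt K)$, which matches Theorem 3 with $\sigma\ge1$.

## 5 Conclusion

Linear SSP admits horizon-free regret that scales with the realized variance, with optimal dependence on $d$ in the leading term and no prior knowledge of the instance. We have not determined whether the additive term $d^2B_\star$ can be reached in polynomial time, or whether it is necessary when the variance is small.

## A Preliminary

**Extra notations.** The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$. Since $\iota\ge C_0$, any fixed positive power of $\iota$ dominates them. Unless stated otherwise, sums run over an arbitrary prefix of one phase. Let $\bar B=\max\{B,B_\star\}$.

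### A.1 Proof of Lemma 1

Let $\Psi_N(s)$ be the supremum defining $\sigma^2(s)$ for a fixed $N$. Then $\Psi_0=0$, $\Psi_N(g)=0$ and
$$\Psi_{N+1}(s)=\max_a\{\mathbb V(P_{s,a},V^\star)-2B_\star\mathrm{gap}(s,a)+P_{s,a}\Psi_N\}.$$
Some action has zero gap, so $\Psi_1\ge0$ and $\Psi_N$ increases to $\sigma^2$. Monotone convergence gives the second claim.

Next let $f=B_\star-V^\star\in[0,B_\star]$. Since $f(s)-P_{s,a}f\le\mathrm{gap}(s,a)$,
$$\mathbb V(P_{s,a},V^\star)=P_{s,a}f^2-(P_{s,a}f)^2\le P_{s,a}f^2-f(s)^2+2B_\star\mathrm{gap}(s,a).$$
Induction gives $\Psi_N\le B_\star^2-f^2$, which is the first claim. ∎

### A.2 Concentration

A sequence $h=(h_i)$ of functions on $\mathcal S_+$ is *predictable* if $h_i$ is determined before $s_i'$ is drawn. Put
$$M(h)=\sum_i\big(h_i(s_i')-P_ih_i\big),\qquad W(h)=\sum_i\mathbb V(P_i,h_i).$$
Call $h$ *$(\kappa,H)$-regular* if, on every prefix on which all $\|h_i\|_\infty\le H$,
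$$|M(h)|\le\sqrt{\kappa W(h)}+\kappa H,\qquad|M(h^2)|\le\sqrt{\kappa W(h^2)}+\kappa H^2.\tag{3}$$

**Lemma 7.** Fix $H\ge1$ and $1\le q\le R\le(dn\iota)^{O(1)}$. Consider at most $R^q$ families of predictable sequences, each indexed by a subset of $[-R,R]^q$ and $R$-Lipschitz in the index with respect to the supremum norm. With probability at least $1-\delta/(n\iota)^2$, all their members are $(q\iota,H)$-regular. In particular, a single sequence is $(\iota,H)$-regular with this probability.

*Proof.* Clip all functions to $[-H,H]$. Freedman's inequality (1975) says that a martingale with increments at most $b$ has probability at most $e^{-x}$ of ever exceeding $\sqrt{2vx}+2bx/3$ while its predictable variance is at most $v$. Apply it to $\pm h/H$ and $\pm h^2/H^2$, for $v=1,2,4,\dots,n$ and for all members of an $(H/n)$-net of the families.

The net has log-cardinality $\lesssim q\ln(dn\iota)$. Passing to it changes each normalized martingale, and the square root of its variance, by $O(1)$. A union bound gives (3) with $\kappa\lesssim q\ln(dn\iota/\delta)$, which is at most $q\iota$ for large $C_0$. ∎

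The analysis of a phase applies Lemma 7 only $O(\iota)$ times, to sequences and families fixed in advance as functions of the history. The **good event** is that all these applications succeed. It has probability at least $1-\delta/n^2$. We work on it below, and single sequences always use $\kappa=\iota$.

**Lemma 8.** Let $h$ be $(\kappa,H)$-regular with $|h_i|\le H$.

(a) Each of $\sum_ih_i(s_i')^2$ and $\sum_iP_ih_i^2$ is at most twice the other plus $3\kappa H^2$.

(b) If $h_i\ge0$, then
$$W(h)\le2\sum_i\big(h_i(s_i')^2-h_i(s_i)^2\big)+4\sum_ih_i(s_i)\big(h_i(s_i)-P_ih_i\big)_++6\kappa H^2.$$

*Proof.* For (a), use $W(h^2)\le H^2\sum_iP_ih_i^2$ in (3) and apply AM–GM. For (b), use the decomposition from Chen et al. (2022):
$$W(h)=-M(h^2)+\sum_i\big(h_i(s_i')^2-h_i(s_i)^2\big)+\sum_i\big(h_i(s_i)^2-(P_ih_i)^2\big).$$
Since $W(h^2)\le4H^2W(h)$, we have $|M(h^2)|\le W(h)/2+3\kappa H^2$. Finally, $x^2-y^2\le2x(x-y)_+$ for $x\ge0$. ∎

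### A.3 From Bellman Errors to Regret

A *selector* is a predictable sequence $z_i\in\{0,1\}$ that is nondecreasing within each episode. Define
$$G(z)=\sum_iz_i\mathrm{gap}_i,\quad E(z)=\sum_iz_i|e_i|,\quad S(z)=\sum_iz_i\xi_i^2,\quad\mathrm{Var}(z)=\sum_iz_i\mathbb V(P_i,V^\star).$$
We omit $z$ when $z\equiv1$. Let $\mathcal F(z)$ consist of the first selected step of each episode that has one. In both algorithms, $V_i$ is predictable with values in $[0,2B]$.

**Lemma 9.** Fix a selector $z$. Let $h_i=z_i(V^\star-V_i)+2B$, and let $J_i=h_{i+1}(s_{i+1})-h_i(s_i')$ for consecutive steps of the prefix. If $J_i<0$ for at most $m$ indices, where $m\ge\iota$, then
$$G(z)+\sum_i(J_i)_+\lesssim E(z)+m\bar B,\qquad S(z)\lesssim\mathrm{Var}(z)+\bar BE(z)+m\bar B^2.\tag{4}$$
With no condition on the $J_i$,
$$\mathrm{Var}(z)\lesssim\sum_{i\in\mathcal F(z)}\sigma^2(s_i)+B_\star G(z)+\iota B_\star^2.\tag{5}$$

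*Proof.* We have $0\le h_i\le3\bar B$ and $h_i(s_i)-P_ih_i=z_i(e_i-\mathrm{gap}_i)$. The first sum in Lemma 8(b) telescopes to at most $9(m+1)\bar B^2$. Hence $W(h)\lesssim\bar BE(z)+m\bar B^2$, and (3) gives $|M(h)|\lesssim E(z)+m\bar B$. Also,
$$G(z)=\sum_iz_ie_i-M(h)+\sum_i\big(h_i(s_i')-h_i(s_i)\big),$$
and the last sum is at most $3(m+1)\bar B-\sum_i(J_i)_+$. This proves the first part of (4).

The conditional mean of $z_i\xi_i^2$ is
$$z_i\big(\mathbb V(P_i,V_i)+e_i^2\big)\le2z_i\mathbb V(P_i,V^\star)+2\mathbb V(P_i,h_i)+3Bz_i|e_i|.$$
Lemma 8(a), applied to $z_i(c_i+V_i-V_i(s_i))$, gives the second part.

For (5), let $h_i'=z_i\sigma^2\in[0,B_\star^2]$, $x_i=h_i'(s_i)-P_ih_i'$ and $X=\sum_i(x_i)_+$. By Lemma 1, $x_i\ge z_i(\mathbb V(P_i,V^\star)-2B_\star\mathrm{gap}_i)$. Thus $\mathrm{Var}(z)\le X+2B_\star G(z)$ and
$$X\le\sum_ix_i+2B_\star G(z)\le\sum_{i\in\mathcal F(z)}\sigma^2(s_i)+M(h')+2B_\star G(z).$$
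Since $h_{i+1}'(s_{i+1})\ge h_i'(s_i')$ always, Lemma 8(b) gives $W(h')\lesssim B_\star^2X+\iota B_\star^4$. So $M(h')\le X/2+O(\iota B_\star^2)$, and (5) follows. ∎

### A.4 Combining the Phases

**Lemma 10.** Let $\alpha\in\{2,4\}$. Suppose that on the good event of each phase, $B$ is rejected only if $B\le B_\star$, and every prefix satisfies
$$G\le\iota^{O(1)}\big(d\sqrt{\mathrm{Var}}+d^\alpha\bar B\big).\tag{6}$$
Then, with probability at least $1-\delta$, $R_K$ is both $\tilde O(d\sqrt{\mathrm{Var}_K}+d^\alpha B_\star)$ and $\tilde O(d\sigma_{\rm init}\sqrt K+d^\alpha B_\star)$.

*Proof.* Let $Y=\sum_i(c_i+V^\star(s_i')-V^\star(s_i))=G+M(V^\star)$. By (3), $Y$ also satisfies (6) in a good phase. Substituting (6) into (5) and solving for $\mathrm{Var}$ gives $\mathrm{Var}\le\iota^{O(1)}(K\sigma_{\rm init}^2+d^\alpha\bar B^2)$. Since $1+\alpha/2\le\alpha$,
$$Y\le\iota^{O(1)}\big(d\sigma_{\rm init}\sqrt K+d^\alpha\bar B\big).\tag{7}$$

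Let $F$ be the index of the last phase whose good event fails, with $F=0$ if there is none. Then $F$ is finite almost surely, and $\Pr(F=p)\le\delta4^{-p}$ for $p\ge1$. Every guess satisfies $B\le2^{F+1}B_\star$. A phase either uses all its steps or doubles $B$, so the $t$-th step overall lies in a phase of index at most $\log_2(tB_\star)+F+2$. The first $F$ phases contain at most $2^{F+1}$ steps, each contributing at most $2B_\star$ to $Y$ and to $G$.

The cost of the first $t$ steps is at least $c_{\min}t$. It is at most $KV^\star(s_{\rm init})$ plus the sum of $Y$ over the phases, with equality at $t=T$. By (7), this upper bound grows only polylogarithmically in $t$. Therefore
$$T\le2^F(F+1)^{O(1)}\,\mathrm{poly}\big(d,K,B_\star,1/c_{\min},\ln(2/\delta)\big).\tag{8}$$
On the event $F=0$, the number of phases and all values of $\iota$ are thus $\tilde O(1)$, and $\bar B\le2B_\star$. Summing the two bounds on $Y$ over the phases proves the lemma. ∎

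## B Omitted Details for Section 3

### B.1 Proof of Lemma 2

If $\Lambda_t\preceq t^2I$, then $u_t\ge\|\phi_t\|_2/t$. Hence $\omega_t\|\phi_t\|_2\le t$ and $\Lambda_{t+1}\preceq(t+1)^2I$. Also $\det\Lambda_{t+1}=(1+\eta_tu_t)\det\Lambda_t$ with $\eta_tu_t\le1$. Since $x\le\log_2(1+x)$ on $[0,1]$, we get $\sum_t\eta_tu_t\le2d\log_2(n+1)\le d\iota$.

In line 1, Cauchy–Schwarz gives $Dvv^\top D/(v^\top Dv)\preceq D$, so $\Gamma\preceq\Lambda_t$ is preserved. Each addition raises $v^\top\Gamma v$ to $v^\top\Lambda_tv$. This more than doubles it, and hence more than doubles $\det\Gamma$. As $\det\Gamma\le n^{2d}$, part 2 follows.

From $1=\phi_t^\top\mu(\mathcal S_+)$ we get $\|\phi_t\|_2\ge d^{-1/2}$. So $U_t\in[1/(n\sqrt d),n]$, which bounds the number of levels. Let $\eta_t^\ell$ be the rate in (1) with $\ell_t$ replaced by $\ell$. Since $|\xi_t|\le2B\le\gamma$, the same logarithmic inequality gives
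$$\sum_{t:\ell_t\ge\ell}(\eta_t^\ell)^2\xi_t^2\le\gamma^2\log_2(1+n)\le\gamma^2\iota.$$
Summing over the levels yields $\sum_t\eta_t^2\xi_t^2\le\gamma^2\iota^2=\beta^2/\iota^2$.

Finally, if $s_t'\ne g$ then $\ell_{t+1}\ge\ell_t$, so $\eta_t-\eta_{t+1}\le\eta_t^{\ell_t}-\eta_{t+1}^{\ell_t}$. For each $\ell$, the sequence $\eta_t^\ell$ is nonincreasing and lies in $[0,1]$. These differences therefore sum to at most $\iota$. ∎

### B.2 Proof of Lemma 3

For an accurate call, put $q=\phi^\top w-\beta\|\phi\|_{\Gamma^{-1}}$. Since $\Gamma\preceq\Lambda$,
$$q\le c+PV^w\le q+2\beta\|\phi\|_{\Gamma^{-1}}.$$
The initial function satisfies this too, with $w=0$. By induction, the previous $Q$ is at most $c+PL\le c+PV^w$, so $Q^w\le c+PV^w$. This gives $e_t\ge0$. Iterating the inequality along $\pi^\star$, which reaches the goal almost surely, gives $V_t\le V^\star$.

At a step that is played, $V_t(s_t)<B$, so $V_t(s_t)\ge q(s_t,a_t)$. Hence $e_t\le2\beta\|\phi_t\|_{\Gamma^{-1}}\le2\sqrt2\,\beta u_t$. ∎

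### B.3 Proof of Lemma 4

Both $L$ and $V^w$ belong to the class $\mathcal V$ of functions
$$s\mapsto\min_a\Big[\max_{j\le2d\log_2n}\Big(\phi(s,a)^\top w_j-\beta\|\phi(s,a)\|_{(I+\sum_{k\le j}y_ky_k^\top)^{-1}}\Big)\Big]_{[0,B]}.$$
Here the brackets denote clipping, $\|w_j\|_2\le4nB$, $\|y_j\|_2\le n$, and unused vectors are zero. The class has $O(d^2\ln n)$ parameters and a polynomial Lipschitz constant. Lemma 7 therefore applies with $\kappa=d^2\iota^2$ to each family below.

Sums run over $i,j<t$, and $V$ stands for either $L$ or $V^w$. We often use that
$$\|\nu\|_\Lambda\le1\quad\Longrightarrow\quad\|\nu\|_2\le1\ \text{ and }\ |\omega_i\phi_i^\top\nu|\le\omega_iu_i=\eta_i\le1.\tag{9}$$

**Step 1: the remainder $V-V_i$ has small variance.** Consider the family $h_i=\eta_i(V-V_i)$, indexed by $V\in\mathcal V$. For our two choices of $V$, monotonicity of the estimates gives $0\le h_i\le B$. Lemma 3 and the definition of $\rho$ give $V(s_i)\le c_i+P_iV+\rho u_i$. Together with $e_i\le3\beta u_i$, this yields
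$$h_i(s_i)-P_ih_i\le(\rho+3\beta)\eta_iu_i.$$
Since $h_i(g)=0$, the value $h_i(s_i')$ can exceed $h_{i+1}(s_{i+1})$ only if $V_i$ changes or $\eta_i$ decreases within an episode. By Lemma 2, the first sum in Lemma 8(b) is $\lesssim d\iota B^2$. Thus
$$\sum_i\eta_i^2\mathbb V(P_i,V-V_i)\lesssim\Upsilon:=\kappa B^2+d\iota B(\beta+\rho).\tag{10}$$
As $\kappa d\iota B=\beta/\iota$, we have $\kappa B\le\sqrt{\kappa\Upsilon}\lesssim(\beta+\rho)/\sqrt\iota$.

**Step 2: the reference part.** We adapt the induction of Dani et al. (2008) and Zhao et al. (2023). Let $\epsilon_i=V_i(s_i')-P_iV_i$ and $X_\tau=\sum_{i<\tau}\omega_i\epsilon_i\phi_i$. Apply Lemma 8(a) first to $\eta_i(c_i+V_i-V_i(s_i))$ and then to $\eta_i(V_i-P_iV_i)$. By Lemma 2, both $\sum_i\eta_i^2\mathbb V(P_i,V_i)$ and $\sum_i\eta_i^2\epsilon_i^2$ are $\lesssim\beta^2/\iota^2$.

Since $\Lambda_{i+1}\succeq\Lambda_i$, expanding the square gives
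$$\|X_\tau\|_{\Lambda_\tau^{-1}}^2\le2\sum_{i<\tau}\chi_i\epsilon_i+\sum_{i<\tau}\eta_i^2\epsilon_i^2,\qquad\chi_i=\omega_i\phi_i^\top\Lambda_i^{-1}X_i.$$
Suppose that $\|X_i\|_{\Lambda_i^{-1}}\le\beta$ for all $i<\tau$. Then $|\chi_i|\le\beta\eta_i$. Applying (3) to $\chi_iV_i$ with $H=\beta B$ bounds the right side by $O(\beta^2/\sqrt\iota)\le\beta^2$. By induction, $\|X_t\|_{\Lambda^{-1}}\lesssim\beta\iota^{-1/4}$.

**Step 3: the regression error.** We have
$$\Lambda(\widehat{\mathcal T}V-\mathcal TV)=-\mathcal TV+X_t+\sum_i\omega_i\phi_i\big((V-V_i)(s_i')-P_i(V-V_i)\big).$$
Take the inner product with any $\nu$ such that $\|\nu\|_\Lambda\le1$. The first term contributes at most $2\sqrt dB$, and Step 2 handles the second. For the third, apply (3) to the family $\omega_i(\phi_i^\top\nu)(V-V_i)$, indexed by $\|\nu\|_2\le1$ and $V\in\mathcal V$. By (9) and (10), it is $\lesssim\sqrt{\kappa\Upsilon}$. The total is $\lesssim(\beta+\rho)\iota^{-1/4}$, which proves the first two bounds.

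**Step 4: an importance sampler.** Let $\lambda$ be the sum of the total variation measures of the coordinates of $\mu$. By Assumption 1, its mass is at most $d^{3/2}\le\kappa$. The density $\mu'=d\mu/d\lambda$ satisfies $\|\mu'\|_1\le1$. The set of features is separable, so after setting $\mu'=0$ on a null set we have $\phi^\top\mu'\ge0$ everywhere, for every feature $\phi$. Define
$$\psi=\sum_j\phi_j,\qquad x(s)=\frac{\mu'(s)}{1+(\psi^\top\mu'(s))_+},\qquad\bar P=\lambda+\sum_jP_j.$$
Then $x=d\mu/d\bar P$. The densities $\pi_0=d\lambda/d\bar P=1/(1+\psi^\top\mu')$ and $\pi_j=dP_j/d\bar P=\phi_j^\top x$ are nonnegative and sum to one. For $\|\nu\|_\Lambda\le1$,
$$\nu^\top\Lambda x=\pi_0\,\nu^\top\mu'+\sum_j\pi_j\,\omega_j\phi_j^\top\nu.$$
By (9), this shows $\|x(s)\|_\Lambda\le1$.

Consider the family $h=(v^\top x)(V'-V'')-v'^\top x$, indexed by $V',V''\in\mathcal V$ and by vectors $\psi,v,v'$ of norm at most $n^2$. For $H\in\{1,B\}$, every member with $|h|\le H$ satisfies
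$$\Big|\sum_ih(s_i')-\bar Ph\Big|\le\sqrt{\kappa\textstyle\sum_iP_ih^2}+2\kappa H.\tag{11}$$

**Step 5: calibration.** Let $x_i=x(s_i')$ and $b=\sum_ix_i-\mu(\mathcal S_+)$. Apply (11) and Lemma 8(a) to $h=\nu^\top\Lambda x$. By homogeneity, there is an absolute constant $C$ such that for all $\nu$,
$$\langle\nu,b\rangle_\Lambda\le C\sqrt{\kappa\textstyle\sum_i\langle\nu,x_i\rangle_\Lambda^2}+C\kappa\|\nu\|_\Lambda.$$
The right side is the support function of the compact convex set
$$\Big\{\sum_i\zeta_ix_i+b':\ \|\zeta\|_2\le C\sqrt\kappa,\ \|b'\|_\Lambda\le C\kappa\Big\},$$
so $b$ belongs to this set. With the corresponding $\zeta$, put $y_i=[1-\zeta_i]_{[0,2]}$ and $\mu_i^\circ=y_ix_i\in\mathcal K$. This choice does not depend on $w$. Since $|y_i-1|\le|\zeta_i|$ and $|y_i-1+\zeta_i|\le\zeta_i^2$,
$$\sum_i(y_i-1)^2\lesssim\kappa,\qquad\Big\|\sum_i\mu_i^\circ-\mu(\mathcal S_+)\Big\|_\Lambda\lesssim\kappa.\tag{12}$$

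**Step 6: the error of $\mu^\circ$.** Let $f=f^w$ and $\Xi=\sum_j\omega_j(P_jf)\phi_j\phi_j^\top$, so that $0\preceq\Xi\preceq B\Lambda$. For $\|\nu\|_\Lambda\le1$, the function
$$h=(\nu^\top\Lambda x)f-\nu^\top\Xi x=\pi_0(\nu^\top\mu')f+\sum_j\pi_j\,\omega_j(\phi_j^\top\nu)(f-P_jf)$$
belongs to the family of Step 4. The second expression is a convex combination, so $|h|\le B$. By Jensen's inequality, (9), and (10) for both $V^w$ and $L$,
$$\sum_iP_ih^2\le\bar Ph^2\le\kappa B^2+\sum_j\eta_j^2\mathbb V(P_j,f)\lesssim\Upsilon.$$
Lemma 8(a) then gives $\sum_ih(s_i')^2\lesssim\Upsilon$. Finally,
$$\langle\nu,\mu^\circ f-\mu f\rangle_\Lambda=\Big(\sum_ih(s_i')-\bar Ph\Big)+\sum_i(y_i-1)h(s_i')+\nu^\top\Xi\Big(\sum_i\mu_i^\circ-\mu(\mathcal S_+)\Big).$$
By (11), (12) and Cauchy–Schwarz, each term is $\lesssim\sqrt{\kappa\Upsilon}\lesssim(\beta+\rho)/\sqrt\iota$. This proves the third bound. ∎

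### B.4 Proof of Lemma 5

We first check the deterministic claims about line 1 of Algorithm 2. Every iterate has the form $\widehat{\mathcal T}L+\tilde\mu f$ with $0\le f\le B$. By (9) and the definition of $\mathcal K$, both summands have $\Lambda$-norm at most $2tB$. Hence $\|w\|_2\le4nB$.

The iteration starts from $f=0$. The constraints in $\mathcal K$ make each $f(s_i')$ nondecreasing along it. The $\Lambda$-lengths of all moves therefore sum to at most $2tB$, and fewer than $40tB/\beta<t$ of them exceed $\beta/20$.

Now argue by induction on the calls, so that Lemma 4 applies. Let all norms and inner products be those of $\Lambda$. In each round, $\rho\le\|r\|+(\beta+\rho)/20$, that is, $19\rho\le20\|r\|+\beta$. If the round returns, this gives $\rho\le\beta$, and the call is accurate.

Otherwise $\|r\|>0.9\beta$, and the same inequality gives $(\beta+\rho)/20\le\|r\|/9$. With $f=f^w$,
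$$(\tilde\mu-\mu^\circ)f-r=(\widehat{\mathcal T}L+\tilde\mu f-w)+(\mathcal TL-\widehat{\mathcal T}L)+(\mu f-\mu^\circ f)+(\widehat{\mathcal T}V^w-\mathcal TV^w).$$
Each term on the right has norm at most $\|r\|/9$, so $\langle r,(\tilde\mu-\mu^\circ)f\rangle\ge\|r\|^2/2$. Projections are nonexpansive, so line 3 decreases $\sum_i\|\tilde\mu_i-\mu_i^\circ\|^2$ by at least
$$\frac{\|r\|^2}{2tB^2}-\frac{tB^2\|r\|^2}{(2tB^2)^2}=\frac{\|r\|^2}{4tB^2}>\frac4t.$$
This sum starts at no more than $4t$. Hence one of the $t^2$ rounds returns. ∎

### B.5 Proof of Theorem 1

By Lemmas 3 and 5, $V_t\le V^\star$, so $B$ is rejected only if $B\le B_\star$. For a selector $z$, put $b(z)=\beta\sum_iz_iu_i$. Then $E(z)\le3b(z)$. A jump $J_i$ can be negative only when $V_i$ changes, so (4) holds with $m=d\iota$.

Consider the selectors $z_i^\ell=\mathbb I\{\ell_i\ge\ell\}$ for $\ell\in\mathbb Z$. At most $\iota+1$ of them are distinct. Whenever $z_i^\ell=1$, we have $\eta_i\ge(1+S(z^\ell)/\gamma^2)^{-1/2}$. Since $\sum_i\eta_iu_i\le d\iota$,
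$$b(z^\ell)\le d\iota\beta+d\iota^3\sqrt{S(z^\ell)}.$$
Substituting (4) and solving for $b(z^\ell)$ gives
$$b(z^\ell)\lesssim d\iota^3\sqrt{\mathrm{Var}(z^\ell)}+d^4\iota^6\bar B.\tag{13}$$
For small $\ell$ we have $z^\ell\equiv1$. Then (4) and (13) give (6) with $\alpha=4$, and Lemma 10 completes the proof. ∎

### B.6 Proof of Theorem 2

Fix a good phase. Let $b_\ell=b(z^\ell)$ and $N_\ell=|\mathcal F(z^\ell)|$. By (5) and (4),
$$\mathrm{Var}(z^\ell)\lesssim\sigma_\star^2N_\ell+\bar Bb_\ell+d\iota\bar B^2.$$
So (13) yields $b_\ell\le A_1\sqrt{N_\ell}+A_2$, where $A_1\lesssim d\iota^3\sigma_\star$ and $A_2\lesssim d^4\iota^6\bar B$ do not depend on $\ell$.

Let $\varepsilon_\ell=2^\ell\beta$. In any episode, the steps not selected by $z^\ell$ have total $\beta u_i$ below $\varepsilon_\ell$. An episode counted by $N_\ell$ has total at least $\varepsilon_\ell$, so it contributes at least $\varepsilon_\ell/2$ to $b_{\ell-1}$. Therefore
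$$b_\ell\le A_1\sqrt{2b_{\ell-1}/\varepsilon_\ell}+A_2\le\frac{b_{\ell-1}}4+\frac{2A_1^2}{\varepsilon_\ell}+A_2.$$
All $b_\ell$ are at most $\beta n$, so unrolling the recursion gives $b_\ell\le4A_1^2/\varepsilon_\ell+2A_2$.

Now let $z$ select, in each episode, the first step with $\mathrm{gap}_i\ge\Delta$ and all later steps. Let $N=|\mathcal F(z)|$. By (4), for an absolute constant $C$,
$$\Delta N\le G(z)\le C\big(b(z)+d\iota\bar B\big)\le C\big(\varepsilon_\ell N+b_\ell+d\iota\bar B\big).$$
Choose $\ell$ with $\Delta/(4C)<\varepsilon_\ell\le\Delta/(2C)$. Then $C\varepsilon_\ell N\le G(z)/2$, and so
$$G(z)\lesssim\iota^6\big(d^2\sigma_\star^2/\Delta+d^4\bar B\big).$$
Summing over the phases on the event $F=0$ of Appendix A.4 proves the first claim.

For the second, take $\Delta=\mathrm{gap}_{\min}$. For any value of $F$, the bounds in Appendix A.4 on the first $F$ phases, on $B$ and on $T$ give
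$$\sum_{t=1}^T\mathrm{gap}_t\le2^F(F+1)^{O(1)}\,\tilde O\big(d^2\sigma_\star^2/\mathrm{gap}_{\min}+d^4B_\star\big).$$
Since $\Pr(F=p)\le4^{-p}$, the prefactor has bounded expectation. By (8), $\mathbb E[T]<\infty$ as well. Optional stopping then gives $\mathbb E[R_K]=\mathbb E\sum_{t=1}^T\mathrm{gap}_t$. ∎

### B.7 Proof of Theorem 3

By the Gilbert–Varshamov bound, there is a set $\mathcal A$ of at least $e^{(d-2)/8}$ unit vectors in $\mathbb R^{d-2}$ with pairwise inner products at most $1/2$. Let $\varepsilon=2\Delta/\sigma\le1/4$ and $q=\min\{1,1/\sigma\}$. For each $v\in\mathcal A$, define an instance with action set $\mathcal A$ and two states:

- At $s_{\rm init}$, action $a$ costs $1$. It leads to $g$ with probability $\frac12+\varepsilon a^\top v$, and otherwise to $s_\circ$.
- At $s_\circ$, every action costs $\sigma q$. It leads to $g$ with probability $q$, and otherwise stays.

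Assumption 1 holds with
$$\phi(s_{\rm init},a)=\tfrac1{\sqrt2}(1,a,0),\qquad\phi(s_\circ,a)=(0,0,1),\qquad\theta^\star=(\sqrt2,0,\sigma q),$$
$$\mu(g)=(\tfrac1{\sqrt2},\sqrt2\varepsilon v,q),\qquad\mu(s_\circ)=(\tfrac1{\sqrt2},-\sqrt2\varepsilon v,1-q),\qquad\mu(s_{\rm init})=0.$$
Indeed, $\|\mu h\|_2^2\le(3+8\varepsilon^2)\|h\|_\infty^2$.

We have $V^\star(s_\circ)=\sigma$ and $1\le B_\star\le1+\sigma$. At $s_{\rm init}$, an action $a\ne v$ has gap $\varepsilon\sigma(1-a^\top v)\ge\Delta$. The expected total variance from $s_\circ$ is $(1-q)\sigma^2$. From $s_{\rm init}$ it is at most $p(1-p)\sigma^2+p\sigma^2\le\sigma^2$, where $p$ is the probability of entering $s_\circ$. So $\sigma_\star\le\sigma$.

Let $K_0=\min\{K,\lfloor((d-2)/(64\varepsilon))^2\rfloor\}\ge1$. In episode $k$, let $a_k$ be the first action, and let $y_k=1$ if it reaches the goal and $y_k=-1$ otherwise. The loss $x\mapsto-\ln(\frac12+\varepsilon y_ka_k^\top x)$ is convex and $4\varepsilon$-Lipschitz on the unit ball. Projected online gradient descent from the origin (Zinkevich, 2003) therefore has regret at most $4\varepsilon\sqrt{K_0}\le(d-2)/16$ on every sequence of $K_0$ such losses.

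Let $\mathbb P_v$ be the law of the first $K_0$ episodes in instance $v$. Let $\mathbb Q$ be their law when episode $k$ uses the $k$-th gradient iterate in place of $v$. The regret guarantee says precisely that $\mathbb P_v\le e^{(d-2)/16}\,\mathbb Q$ for every $v$.

Let $\mathcal E_v$ be the event that $a_k=v$ in more than half of these episodes. The events are disjoint, so some $v$ has $\mathbb Q(\mathcal E_v)\le e^{-(d-2)/8}$. For this $v$, we have $\mathbb P_v(\mathcal E_v)\le e^{-(d-2)/16}<1/2$. Hence $\mathbb E[R_K]\ge\Delta K_0/4$, as claimed. ∎

## C Omitted Details for Section 4

At every step played, $V_i(s_i)<2B$ by line 1 and conditions (b) and (c). So if $w$ is the vector in use, then $V_i(s_i)=\phi_i^\top w$, $\xi_i=\xi_i(w)$ and $e_i=\phi_i^\top\nu(w)$.

### C.1 Proof of Lemma 6

**The number of epochs.** For a block $k$, let $\nu_k$ maximize $|\nu|_k$ over the set $\mathcal C$ of its epoch. Put $\psi_k=\sum_{i\in k}\operatorname{sgn}(\phi_i^\top\nu_k)\phi_i$. Then $\psi_k^\top\nu_k=|\nu_k|_k$, and $|\psi_k^\top\nu|\le|\nu|_k$ for every $\nu$.

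Let $\Sigma_l$ be $I$ plus the sum of $\psi_k\psi_k^\top$ over the blocks before epoch $l$. For a block $k$ of epoch $l$, the definition of $\mathcal C$ gives
$$\|\nu_k\|_{\Sigma_l}^2\le36dB^2+d\iota^3B^2\le2d\iota^3B^2.$$
If epoch $l$ is closed, Cauchy–Schwarz and condition (d) imply
$$\frac{\det\Sigma_{l+1}}{\det\Sigma_l}\ge1+\sum_{k\in l}\|\psi_k\|_{\Sigma_l^{-1}}^2\ge1+\frac1{2d\iota^3}.$$
Since $\Sigma_l\preceq(1+n^2)I$, there are at most $d^2\iota^4$ epochs.

**The vector $w^\infty$.** As in Chen et al. (2022), iterate $V\mapsto\min\{2B,\min_a(c+PV)\}$ from zero. The iterates increase to a fixed point $V^\infty\le V^\star$. Then $w^\infty=\mathcal TV^\infty$ lies in $\mathcal W$, with $V^{w^\infty}=V^\infty$ and $\nu(w^\infty)=0$.

**The induction.** Both claims hold in the first epoch. Suppose that they hold up to the current one. In any of these epochs, choose for each block $k$ an arbitrary $w_k$ from that epoch's $\Omega$. Condition (d) fails before the last step of the epoch, and one step changes $|\nu(w_k)|_k$ by at most $3B$. Hence
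$$\sum_{k\text{ in the epoch}}|\nu(w_k)|_k^2\le16B^2.\tag{14}$$
The sets $\Omega$ are nested. So in every block so far, $\sum_{i\in k}|e_i|\le4B$, and $|\nu(w)|_k\le4B$ for each $w$ in the current $\Omega$.

Fix such a $w$ and any $\nu\in\mathcal G$. Write $r_i=r_i^\nu$ and $Z=Z(\nu)$. Lemma 7, with $\kappa=d\iota$ and $H=4B$, applies uniformly over $\nu\in\mathcal G$ and $w\in\mathcal W$ to the three sequences below.

First, let $h_i=r_i(V^w-V_i+2B)\in[0,4Br_i]$. Since $V^w(s_i)\le\phi_i^\top w$,
$$h_i(s_i)-P_ih_i\le r_i\big(|\phi_i^\top\nu(w)|+|e_i|\big).$$
The second sum in Lemma 8(b) is thus at most $32B^2Z$.

Within a block, $h_{i+1}(s_{i+1})\ge h_i(s_i')$. If $s_i'\ne g$, this holds because $r_i$ is nondecreasing. If $s_i'=g$ and the block continues, then the block started at $s_{\rm init}$, and line 1 ensures in addition that $V^w(s_{\rm init})\ge V_i(s_{\rm init})$. So the first sum in Lemma 8(b) is at most $16B^2Z$, and
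$$\sum_ir_i^2\mathbb V(P_i,V^w-V_i)\lesssim B^2(Z+\kappa).$$

Second, condition (a) gives $\sum_{i\in k}\xi_i^2\le10B^2$ in every block. Lemma 8(a), applied to $r_i(c_i+V_i-V_i(s_i))$, then gives $\sum_ir_i^2\mathbb V(P_i,V_i)\lesssim B^2(Z+\kappa)$.

Third, apply (3) to $\operatorname{sgn}(\phi_i^\top\nu)r_iV^w$. The last two bounds control its variance, so
$$\Big|\sum_i\operatorname{sgn}(\phi_i^\top\nu)\,r_i\big(\xi_i(w)-\phi_i^\top\nu(w)\big)\Big|\le O\big(B\sqrt{\kappa Z}+B\kappa\big)\le B(Z+d\iota^2).\tag{15}$$
Since $\nu(w^\infty)=0$, the vector $w^\infty$ passes (2).

Now suppose that $w$ passes, and take $\nu\in\mathcal G$ within distance $B/n$ of $\nu(w)$. Then $\sum_i|\phi_i^\top(\nu-\nu(w))|\le B$. In particular $|\nu|_k\le5B$, so the ramps are never clipped, and
$$\sum_ir_i|\phi_i^\top\nu|\ge\sum_k\frac{|\nu|_k^2}{10B}=\frac52BZ.$$
Together with (2) and (15), this gives $\frac52BZ-B\le2B(Z+d\iota^2)$, so $Z\le4d\iota^2+2$. Therefore
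$$\Big(\sum_k|\nu(w)|_k^2\Big)^{1/2}\le5B\sqrt Z+B\le B\sqrt{d\iota^3}.$$
Hence $\nu(w)$ lies in the new set $\mathcal C$, which completes the induction. ∎

### C.2 Proof of Theorem 4

Since $w^\infty\in\Omega$, a rejection at state $s$ implies $B\le V^\infty(s)\le B_\star$.

Consider the jumps $J_i$ of Lemma 9 with $z\equiv1$.

- If $s_i'=g$, the next vector in use minimizes the value of $s_{\rm init}$ over $\Omega$. Then $V_{i+1}(s_{\rm init})\le V^\star(s_{\rm init})$, so $J_i\ge0$.
- If $s_i'\ne g$ and the epoch continues, the previous vector is still in $\Omega$. Then $V_{i+1}(s_i')\le V_i(s_i')$, so $J_i\ge0$.

Hence (4) holds with $m=d^2\iota^4$. Moreover, $J_i\ge B$ whenever condition (b) holds at step $i$ and another step follows.

Let $N$ be the number of blocks. At most $S/B^2$ of them end by (a), at most $1+\sum_i(J_i)_+/B$ by (b), and at most $m$ by (d). No two consecutive blocks end by (c). By (4),
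$$B^2N\lesssim S+B\sum_i(J_i)_++mB^2\lesssim\mathrm{Var}+\bar BE+m\bar B^2.$$
Apply (14) to the vectors actually used and sum over the epochs. Cauchy–Schwarz gives
$$E\le4B\sqrt{mN}\lesssim\sqrt{m\,\mathrm{Var}}+\sqrt{m\bar BE}+m\bar B,$$
and so $E\lesssim\sqrt{m\,\mathrm{Var}}+m\bar B$. Using (4) once more,
$$G\lesssim d\iota^2\sqrt{\mathrm{Var}}+d^2\iota^4\bar B.$$
This is (6) with $\alpha=2$, and Lemma 10 completes the proof. ∎
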